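# Log-Concave ICA Is Rate-Optimal and Efficient: A Rank Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) is usually carried out with a contrast function chosen by hand. The log-concave maximum likelihood estimator of Samworth and Yuan (2012) avoids this choice. It has no tuning parameter and is consistent even when the sources are not log-concave, but its rate of convergence has remained unknown. In this work, we determine the rate. With $n$ observations in dimension $d$, the mean squared error per recovered source is $O(d/n)$, which is minimax optimal. The sources need only have bounded moments of some order $p>2$ and, with at most one exception, stay away from the Gaussian law. They may be discrete or heavy-tailed, and their excess kurtosis may vanish. For fixed $d$, we also prove that the estimator is asymptotically normal and efficient in every identifiable log-concave model, with no smoothness condition. Two mechanisms are responsible: (i) the profile objective is a minimum of penalized rank dispersions, a form in which the overfitting of the densities cancels, and (ii) it obeys an entropy power inequality.

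## 1 Introduction

Likelihood methods for ICA involve two unknowns of different kinds. One is the unmixing matrix, which is the object of interest. The other is the list of source densities, which determines the contrast used to find that matrix. Most algorithms fix the contrast in advance, for example by using kurtosis. They lose accuracy when the contrast suits the sources poorly, and can fail when it does not distinguish them from Gaussians.

Samworth and Yuan (2012) proposed maximizing the likelihood over both unknowns, asking only that the densities be log-concave. Optimizing out the densities leaves a profile objective in the matrix alone. They proved that its optimizer is consistent in every identifiable model with finite means, whether or not the sources are log-concave.

To our knowledge, no rate has been established for this estimator, even for fixed $d$ and smooth log-concave sources. The difficulty is one of scale. The squared error of a fitted log-concave density is typically of order $n^{-4/5}$, whereas a parametric rate requires control of the objective to order $1/n$. Moreover, the fitted log-density has random kinks and equals $-\infty$ outside the range of the data, so it cannot be handled by a Taylor expansion.

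**Main Contributions**

- We prove that the estimator has risk at most $Cd/n$ for all $n$ and $d$, and we give a matching lower bound. No density, cumulant or conditioning assumption is made. In particular, the estimator is $\sqrt n$-consistent in every identifiable model with more than two moments.

- We find its limit law for all identifiable log-concave sources. The covariance equals the information bound of the model in which the source densities are known.

- We show that near each source the profile objective grows quadratically, up to an error of mean $O(d/n)$. The underlying inequality holds conditionally on the values of that source, which is why no regularity of its law is needed.

### 1.1 Related Work

Our results concern the statistical theory of ICA and rely on the theory of log-concave projections.

**Statistical Guarantees for ICA.** For fixed $d$, Chen and Bickel (2005) obtained $\sqrt n$-consistency with characteristic functions. Chen and Bickel (2006) attained efficiency using spline estimates of the scores, which require smoothness and a tuning sequence. The rank estimators of Ilmonen and Paindaveine (2011) are efficient at reference densities chosen by the user.

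For growing $d$, the closest result is that of Auddy and Yuan (2025). They showed that the optimal sample complexity is linear in $d$ when all excess kurtoses are bounded away from zero and higher moments are bounded. We remove the kurtosis condition, need only $p>2$ moments, and use an estimator that is also efficient. Their work additionally treats the worst component and polynomial-time estimation, which we do not.

**Log-Concave Estimation and Rank Methods.** Dümbgen, Samworth and Schuhmacher (2011) developed log-concave projections and proved consistency in regression with unknown error law. Kim and Samworth (2016) give rates for the density itself. Laha (2021) studies the symmetric location model, where efficiency is obtained with truncated one-step estimators.

We borrow three further ideas. The first is the concavity of the density-quantile function (Bobkov, 1996), used for score estimation by Feng, Kao, Xu and Samworth (2024). The second is the rank dispersion of Jaeckel (1972). The third is the use of entropy power and Hadamard inequalities to justify ICA contrasts (see Donoho, 1981; Pham, 2000).

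## 2 Formulation

We observe $n$ independent copies of $X=AS\in\mathbb R^d$, where $d\ge2$ and $A$ is an unknown invertible matrix. The sources $S_1,\dots,S_d$ are independent, with unknown laws $P_1,\dots,P_d$ of mean zero and variance one.

### 2.1 Log-Concave Projection

Let $Q$ be a law on $\mathbb R$ with finite mean that is not a point mass, and let $F_Q$ be its distribution function. Define
$$H(Q)=\inf\Big\{-\int\log f\,dQ:\ f\text{ is a log-concave density}\Big\}.$$
Write $\mathsf d_1(P,Q)=\int|F_P-F_Q|$ for the Wasserstein distance. We use the following results of Dümbgen, Samworth and Schuhmacher (2011, Section 2). For finite support, see also Dümbgen and Rufibach (2009).

**(P1)** The infimum is attained by a unique upper semicontinuous density $f_Q$, whose law we call $Q^*$. The differential entropy of $Q^*$ is $H(Q)$, and $\int\varphi\,dQ^*\le\int\varphi\,dQ$ for every convex $\varphi:\mathbb R\to(-\infty,\infty]$.

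**(P2)** The function $t\mapsto\int_{-\infty}^t(F_Q-F_{Q^*})$ is nonnegative. It vanishes at each *knot*, meaning each point of the support of $Q^*$ near which $\log f_Q$ is not affine. If $Q$ has finite support, then $\log f_Q$ is finite and piecewise linear on its convex hull, and is $-\infty$ elsewhere.

**(P3)** If $\mathsf d_1(Q_m,Q)\to0$, then $H(Q_m)\to H(Q)$. Also $f_{Q_m}\to f_Q$ in $L^1$ and locally uniformly in the interior of the support of $Q^*$.

By (P2), $Q^*$ is Gaussian only if $Q$ is. We write $N(Q)=e^{2H(Q)}/(2\pi e)$ for the entropy power of $Q^*$ and $I(Q)\in(0,\infty]$ for its Fisher information for location. We apply $H$ and $N$ to random variables through their laws.

### 2.2 The Estimator and the Loss

Let $H_n(w)$ be the value of $H$ at the empirical law of $w^\top X$. The log-concave maximum likelihood estimator is
$$\hat W\in\arg\min_W\ \Phi_n(W),\qquad \Phi_n(W)=\sum_{j=1}^dH_n(w_j)-\log|\det W|,$$
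where $w_j^\top$ is row $j$ of $W$. The objective is unchanged by rescaling or permuting rows. If the data do not lie in an affine hyperplane, a minimizer exists by (P3) and compactness, and we take any measurable choice. Otherwise $\hat W$ is an arbitrary invertible matrix.

We measure error by the average unexplained variance of the sources:
$$\mathcal L(W)=\min_{\pi}\frac1d\sum_{j=1}^d\Big(1-\mathrm{Corr}^2\big(w_j^\top X,S_{\pi(j)}\big)\Big)=\min_\pi\frac1d\sum_{j=1}^d\sin^2\angle\big(A^\top w_j,e_{\pi(j)}\big).$$
Here $\pi$ ranges over permutations and $e_1,\dots,e_d$ is the standard basis.

## 3 Log-Concave Maximum Likelihood Attains the Optimal Rate

We make two assumptions.

**Assumption 3.1.** There are $p>2$ and $\kappa<\infty$ such that $\mathbb E|S_j|^p\le\kappa$ for all $j$.

This permits atoms, singular laws and infinite third moments.

**Assumption 3.2.** There is $\gamma>0$ such that $\mathsf d_1(P_j,\mathcal N(0,1))\ge\gamma$ for all $j$, with at most one exception.

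For a single model this is exactly the identifiability condition (Comon, 1994). The number $\gamma$ makes it uniform as $d$ grows.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, there is $C=C(p,\kappa,\gamma)$ such that for all $n$, $d$ and $A$,*
$$\mathbb E\,\mathcal L(\hat W)\le C\,\frac dn.$$
*Conversely, suppose that $n\ge d$ and the sources are known to be logistic. Then every estimator $\tilde W$ satisfies $\sup_A\mathbb E\,\mathcal L(\tilde W)\ge c\,d/n$, for a universal $c>0$.*

The proof is in Appendix B. For fixed $d$, the theorem implies that with probability tending to one we can permute and rescale the rows so that
$$\hat WA=\mathrm{Id}+\hat E,\qquad \hat E_{jj}=0,\qquad \hat E=O_P(n^{-1/2}).$$
Our second result gives the limit law. Put $I_j=I(P_j)$.

**Theorem 3.4.** *Fix $d$ and source laws satisfying Assumptions 3.1 and 3.2. Suppose that each $P_j$ is log-concave or has $I_j=\infty$. Then the pairs $\sqrt n(\hat E_{jk},\hat E_{kj})$, $j<k$, converge jointly to independent centered Gaussian vectors with covariances*
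$$\begin{pmatrix}I_j&1\\1&I_k\end{pmatrix}^{-1}.$$
*When an entry is infinite, the inverse is understood as a limit.*

The theorem covers every identifiable log-concave model. When all $I_j$ are finite, the matrices being inverted are the blocks of the Fisher information for the off-diagonal entries, in the parametric model with known densities. The estimator is therefore efficient, and estimating the densities costs nothing to first order.

## 4 What Enables the Parametric Rate

Two properties of $H$ drive the proofs. The first controls the objective near a source and the second controls it elsewhere.

**Factor I: A Rank Form of the Inner Problem.** Let $J_Q=f_Q\circ F_{Q^*}^{-1}$ on $(0,1)$. This function is positive and concave, since $J_Q'=(\log f_Q)'\circ F_{Q^*}^{-1}$. It satisfies $H(Q)=-\int_0^1\log J_Q$. For any positive concave $K$ on $(0,1)$, set $K(0)=K(1)=0$ and
$$D_K(Q)=\int K(F_Q(x))\,dx.$$
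At an empirical law this is the rank dispersion $\sum_iK(i/n)(x_{(i+1)}-x_{(i)})$.

**Lemma 4.1 (Rank Form).** *If $Q$ has finite support, then $D_{J_Q}(Q)=1$ and*
$$H(Q)=\min_K\Big\{D_K(Q)-\int_0^1\log K-1\Big\}.$$
*The minimum is over positive concave $K$ and is attained at $J_Q$.*

The inner variable now lives on a fixed interval, so the moving support of the density no longer matters. It enters the data term linearly and carries a strictly convex penalty. This lets us compare the best response at a perturbed direction with the best response *of the same sample* at the true direction. The error of order $n^{-4/5}$ is common to both and cancels. The convexity of the penalty then pays for the change in the best response.

**Factor II: An Entropy Power Inequality.** Mixing increases the profile objective even when the log-concave model is wrong.

**Lemma 4.2.** *If $Y_1,Y_2$ are independent, nonconstant and integrable, then $N(Y_1+Y_2)\ge N(Y_1)+N(Y_2)$. Equality forces both variables to be Gaussian.*

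This yields a gap, independent of $d$, between single sources and proper mixtures.

## 5 Applications

### 5.1 Sources That Kurtosis Cannot Separate

The law with masses $1/6,2/3,1/6$ at $-\sqrt3,0,\sqrt3$ shares its first five moments with the Gaussian. The standardized Student law with three degrees of freedom has no fourth moment. By Theorem 3.3, any number $d$ of such sources, together with one Gaussian source if desired, can be separated to risk $\epsilon$ from $O(d/\epsilon)$ observations.

### 5.2 Non-Smooth and Discrete Sources

Laplace sources have $I_j=2$, so each $\sqrt n\hat E_{jk}$ has limiting variance $2/3$. Uniform and exponential sources have $I_j=\infty$. So does every finitely supported source, because its projection jumps at the ends of its support. In Theorem 3.4, the rows for such sources converge faster than $n^{-1/2}$.

## 6 Concluding Remarks & Future Directions

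We have determined the rate of log-concave ICA and proved its efficiency. The results concern the global maximizer of the likelihood and give no polynomial-time algorithm. Auddy and Yuan (2025) provide evidence that such algorithms need about $d^2$ observations. The constant in Theorem 3.3 comes partly from compactness and is not explicit. Its sharp dependence on $\gamma$, a bound for the worst row when $n\asymp d$, and the limit law under general misspecification remain open.

## References

- Auddy, A. and Yuan, M. (2025). Large-dimensional independent component analysis: statistical optimality and computational tractability. *Ann. Statist.*
- Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.*
- Carlen, E. (1991). Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *J. Funct. Anal.*
- Carlen, E. and Soffer, A. (1991). Entropy production by block variable summation and central limit theorems. *Comm. Math. Phys.*
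- Chen, A. and Bickel, P. (2005). Consistent independent component analysis and prewhitening. *IEEE Trans. Signal Process.*
- Chen, A. and Bickel, P. (2006). Efficient independent component analysis. *Ann. Statist.*
- Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing.*
- Donoho, D. (1981). On minimum entropy deconvolution. *Applied Time Series Analysis II.*
- Dümbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function. *Bernoulli.*
- Dümbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. *Ann. Statist.*
- Feng, O., Kao, Y.-C., Xu, M. and Samworth, R. (2024). Optimal convex M-estimation via score matching. Preprint.
- Ilmonen, P. and Paindaveine, D. (2011). Semiparametrically efficient inference based on signed ranks in symmetric independent component models. *Ann. Statist.*
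- Jaeckel, L. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.*
- Kim, A. and Samworth, R. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.*
- Laha, N. (2021). Adaptive estimation in symmetric location model under log-concavity constraint. *Electron. J. Statist.*
- Pham, D.-T. (2000). Blind separation of instantaneous mixture of sources based on order statistics. *IEEE Trans. Signal Process.*
- Samworth, R. and Yuan, M. (2012). Independent component analysis via nonparametric maximum likelihood estimation. *Ann. Statist.*
- Stam, A. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control.*
- van der Vaart, A. (1998). *Asymptotic Statistics.* Cambridge University Press.
- Wellner, J. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete.*

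# Supplementary Material

## A Notation and Intermediate Results

Put $\tau=d/n$. Since $\mathcal L\le1$, we assume $\tau\le1/2$ except in the lower bound. Put $\bar u=\min(u,1-u)$ and $\Omega_k=\{u:2^{-k-1}<\bar u\le2^{-k}\}$ for $k\ge1$. The norm $\|\cdot\|$ is that of $L^2(0,1)$, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Constants $c,C$ never depend on $n$, and depend on $d$ only where $d$ is declared fixed.

**Concave functions.** A positive concave $K$ on $(0,1)$ satisfies
$$K(v)\ge K(u)\min\Big\{\frac vu,\frac{1-v}{1-u}\Big\},\qquad |K'(u\pm)|\le\frac{K(u)}{\bar u}.\tag{1}$$
Integrating the logarithm of the first inequality gives $\sup J_Q\le e^{1-H(Q)}$.

Let $\mathcal K$ consist of those $K$ whose extension by $K(0)=K(1)=0$ is Lipschitz. Write $\mu_K=-K''$, a measure on $(0,1)$. For $K\in\mathcal K$ and Lipschitz $\varphi$ vanishing at $0$ and $1$, we have $\int\varphi\,d\mu_K=\int\varphi'K'$. Hence, for $K_1,K_2\in\mathcal K$ and $K_3=\min(K_1,K_2)$,
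$$\int K_1\,d\mu_{K_2}\ge\int K_3\,d\mu_{K_2}=\int K_2\,d\mu_{K_3}\ge\|K_3'\|^2.\tag{2}$$
By (1), $K/\bar u$ varies by a bounded factor on each component of $\Omega_k$, and so
$$\mu_K(\Omega_k)\le C2^{k/2}\|1_{\Omega_k}K/\bar u\|.\tag{3}$$
We also use Hardy's inequality $\|K/\bar u\|\le2\|K'\|$, valid on the Sobolev space $H^1_0(0,1)$.

**Quantiles.** Let $q_Q(u)=\int_0^uF_Q^{-1}$. This is the Legendre transform of $t\mapsto\int_{-\infty}^tF_Q$. Thus $q_Q\le q_{Q^*}$, with equality at $u=1$. Also $q_{Q^*}''=1/J_Q$. For $K\in\mathcal K$, the representation $K(v)=\int(\min(u,v)-uv)\,\mu_K(du)$ and a change of variables give
$$D_K(Q)=\int\big(uq_Q(1)-q_Q(u)\big)\,\mu_K(du),\qquad D_K(Q^*)=\int_0^1\frac K{J_Q}.\tag{4}$$

Suppose that $Q$ has finite support. Let $t_0<t_1<\cdots$ be the knots, including both endpoints, and put $u_l=F_{Q^*}(t_l)$. Then $J_Q$ is affine between consecutive $u_l$. The function in (P2) attains its minimum value zero at $t_l$, so
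$$F_Q(t_l-)\le u_l\le F_Q(t_l),\qquad q_Q(u_l)=q_{Q^*}(u_l).\tag{5}$$

**Compactness.** The Marcinkiewicz–Zygmund inequality gives $\mathbb E|w^\top S|^p\le\kappa'(p,\kappa)$ for unit $w$. Let $\mathcal P$ be the set of laws with mean zero, variance one and $p$-th absolute moment at most $\kappa'$. Let $\mathcal P_\gamma$ be the subset at distance at least $\gamma$ from $\mathcal N(0,1)$. Both sets are $\mathsf d_1$-compact. Call $w$ *$\delta$-near axis $j$* if it is a nonzero multiple of $e_j+\theta$ with $\theta_j=0$ and $|\theta|\le\delta$.

**Lemma A.1.**

1. *If $\mathsf d_1(Q_m,Q)\to0$, then $J_{Q_m}\to J_Q$ pointwise. If $K_m\in H_0^1(0,1)$ converge to $J_Q$ in measure, then $\liminf\|K_m'\|^2\ge I(Q)$.*
2. *On $\mathcal P$ we have $N\le1\le NI$. There is $g\in(0,1/3]$ such that $\min(1/N,NI)\ge1+4g$ on $\mathcal P_\gamma$.*
3. *The function $\Psi(w)=\frac12\log\big(N(w^\top S)/\sum_kw_k^2N(P_k)\big)$ is nonnegative. It is at least $c(\delta,p,\kappa,\gamma)>0$ if $w$ is not $\delta$-near any axis.*

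**Lemma A.2.** *Let $\mathcal W$ be the supremum, over unit $w$, of the $\mathsf d_1$-distance between the empirical and true laws of $w^\top S$. For every $\epsilon_0>0$, $\mathbb P(\mathcal W>\epsilon_0)\le C(\epsilon_0)\tau$.*

**The single-row problem.** To study $H_n$ near axis $j$, we condition on the sample of source $j$ and sort the observations by it, breaking ties by index. This gives fixed numbers $x_1\le\dots\le x_n$, assumed not all equal. The other sources form i.i.d. vectors $Z_1,\dots,Z_n\in\mathbb R^{d-1}$.

Let $Q_\theta$ be the empirical law of $x_i+\theta^\top Z_i$. Write $J_\theta=J_{Q_\theta}$, $r=|\theta|$, $x(v)=x_{\lceil nv\rceil}$ and $Z(v)=Z_{\lceil nv\rceil}$. Define
$$B(u)=u\int_0^1Z-\int_0^uZ,\qquad R_\theta(u)=q_{Q_0^*}(u)+\int_0^u\theta^\top Z-q_{Q_\theta}(u).$$
For $K\in\mathcal K$ we have $\int B\,d\mu_K=-\int K'Z$, which depends only on the values $K(i/n)$. Applying the Marcinkiewicz–Zygmund inequality to each coordinate gives, for deterministic $\varphi$,
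$$\Big\|\int_0^1\varphi Z\Big\|_p\le C\sqrt\tau\,\|\varphi\|.\tag{6}$$

Let $\iota(z)=z-1-\log z$, so that $\iota(z)\ge\frac14\min\{1,(z-1)^2\}$. Fix $s>0$ and put $K=\min(J_\theta,\bar u/s)\in\mathcal K$. By Lemma 4.1 and (4),
$$1\ge D_K(Q_\theta)=\int K/J_0+\int(R_\theta+\theta^\top B)\,d\mu_K.$$
Since $H(Q_\theta)-H(Q_0)=-\int\log(J_\theta/J_0)$, we obtain the basic inequality
$$H(Q_\theta)-H(Q_0)\ge\int\iota\Big(\frac K{J_0}\Big)-\int\log\frac{J_\theta}K+\int R_\theta\,d\mu_K+\theta^\top\!\int B\,d\mu_K.\tag{7}$$

**Lemma A.3.** *There are $\alpha>0$, $\lambda\in(1/p,1/2)$ and nonnegative random functions $\rho_2,\Gamma$ such that, for all $K_1,K_2\in\mathcal K$,*
$$\Big|\int B\,d\mu_{K_1}-\int B\,d\mu_{K_2}\Big|\le\int\rho_2\,d(\mu_{K_1}+\mu_{K_2})+\int\Gamma\,\frac{|K_1-K_2|}{\bar u}\,du.$$
*They satisfy*
$$\Big\|\sup_{\Omega_k}\rho_2\Big\|_p\le C\sqrt{\tau2^{-k}}\min(1,2^k\tau)^\alpha,\qquad \|\Gamma(u)\|_p\le C\max\big\{(\tau/\bar u)^{1/2},(\tau/\bar u)^\lambda\big\}.$$

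## B Proof of Theorems

### B.1 Proof of Theorem 3.3

We use two propositions on the single-row problem, both proved in Appendix C. Fix $\eta\in(0,1/4]$.

**Proposition B.1 (Gain from Re-Sorting).** *There are $c_1\in(0,1)$ and $C$, depending on $(\eta,p,\kappa)$, and a random function $\rho_1\ge0$ such that, for all $\theta$ and $u$,*
$$R_\theta(u)\ge\Big[(1-\eta)\frac r2\min\{rJ_0(u),c_1\bar u\}-r\rho_1(u)\Big]_+.$$
*Here $\rho_1=\tau$ on $\{\bar u\le\tau\}$, and $\|\sup_{\Omega_k}\rho_1\|_2\le C(d+\log(n2^{-k}))/n$ whenever $2^{-k}\ge\tau$.*

For $\theta\neq0$ define
$$\tilde J_\theta=\min\{J_\theta,J_0,c_1\bar u/r\},\qquad\Theta_\theta=\int_0^1\min\{1,(J_\theta/J_0-1)^2\}.$$

**Proposition B.2 (Local Growth).** *Suppose that $\sup J_0\le L$. There are $c_2,\delta_0,C>0$, depending on $(\eta,p,\kappa,L)$, and a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C\tau$, such that*
$$H(Q_\theta)-H(Q_0)\ge c_2\Theta_\theta+(1-2\eta)\frac{r^2}2\|\tilde J_\theta'\|^2-\Xi.$$
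*This holds simultaneously for all $\theta$ with $0<r\le\delta_0$ for which $Q_\theta$ is not a point mass and $\sup J_\theta\le L$.*

**Upper bound.** Replacing $W$ by $WA$, we may assume $A=\mathrm{Id}$. We work on the event $\{\mathcal W\le\epsilon_0\}$, where $\epsilon_0$ is chosen last. By (P3) and compactness of $\mathcal P$, a small $\epsilon_0$ makes $|H_n(w)-H(w^\top S)|$ uniformly as small as we wish. In particular, $\sup J_\theta\le L(p,\kappa)$ for every row and every $\theta$. Also the numbers $\hat N_k=e^{2H_n(e_k)}/(2\pi e)$ are bounded above and below. Take $\eta=g/3$.

*Step 1: directions near an axis.* There is $\epsilon_1>0$ with the following property. If $\epsilon_0$, $r$ and $\Theta_\theta$ are at most $\epsilon_1$, then in row $j$
$$\hat N_j\|\tilde J_\theta'\|^2\ge1-\eta,\qquad\text{and}\qquad\hat N_j\|\tilde J_\theta'\|^2\ge1+3g\ \text{ if }P_j\in\mathcal P_\gamma.$$
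Otherwise there are counterexamples with $\epsilon_1\to0$ along which $P_j$ converges to some $P$. Then $\hat N_j\to N(P)$ and $\tilde J_\theta\to J_P$ in measure, contradicting parts 1 and 2 of Lemma A.1.

For small $\epsilon_0$ we likewise have $1/\hat N_k\ge1-\eta$, and $1/\hat N_k\ge1+3g$ if $P_k\in\mathcal P_\gamma$. When $k\ne j$, at least one of $P_j,P_k$ lies in $\mathcal P_\gamma$. Since $(1-2\eta)(1-\eta)(1+3g)\ge1+g$, we get
$$(1-2\eta)\|\tilde J_\theta'\|^2\ge(1+g)\max_{k\ne j}\hat N_k/\hat N_j.$$

Put $v_j(\theta)=\sum_{k\ne j}\theta_k^2\hat N_k/\hat N_j$. Choose $\delta\le\min(\delta_0,\epsilon_1)$ so that $r\le\delta$ implies $v_j(\theta)\le\min(c_2\epsilon_1,1/16)$. For $r\le\delta$, Proposition B.2 gives
$$H_n(e_j+\theta)-H_n(e_j)\ge\tfrac{1+g}2v_j(\theta)-\Xi_j.$$
If $\Theta_\theta\le\epsilon_1$, this follows from the preceding display. If $\Theta_\theta>\epsilon_1$, it follows from the term $c_2\Theta_\theta$. We set $\Xi_j=0$ when the sample of source $j$ violates the hypotheses of the proposition. Then $\mathbb E\,\Xi_j\le C\tau$ unconditionally.

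Define $|w|_*^2=\sum_k\hat N_kw_k^2$ and the scale-invariant function $\Psi_n(w)=H_n(w)-\frac12\log(2\pi e|w|_*^2)$. Subtracting $\frac12\log(1+v_j)\le v_j/2$ yields
$$\Psi_n(e_j+\theta)\ge c|\theta|^2-\Xi_j\qquad(|\theta|\le\delta).\tag{8}$$

*Step 2: other directions.* Now take $\epsilon_0$ small enough that $\Psi_n$ is uniformly close to $\Psi$. By Lemma A.1(3), $\Psi_n\ge-1/4$ everywhere, and $\Psi_n(w)\ge c$ if $w$ is not $\delta$-near any axis.

*Step 3: the determinant.* Let $W_*$ have the unit rows $(\hat w_{jk}\hat N_k^{1/2}/|\hat w_j|_*)_k$. Direct substitution gives
$$0\ge\Phi_n(\hat W)-\Phi_n(\mathrm{Id})=\sum_j\Psi_n(\hat w_j)-\log|\det W_*|.$$
For each axis that has a $\delta$-near row, call one such row *primary* and the others *duplicates*. Call the remaining rows *far*.

Because $v_j\le1/16$, each duplicate row of $W_*$ is within distance $1/2$ of the line through its primary row. Gram–Schmidt, with the primary rows taken first, gives $|\det W_*|\le2^{-\#\text{duplicates}}$. Combining this with (8) and Step 2,
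$$c\sum_{\text{primary}}|\theta|^2+c\,\#\text{far}+(\log2-\tfrac14)\,\#\text{duplicates}\le\sum_k\Xi_k.$$
Match each primary row to its axis and the others arbitrarily. This gives $d\,\mathcal L(\hat W)\le C\sum_k\Xi_k$. Taking expectations and applying Lemma A.2 proves the upper bound.

**Lower bound.** We restrict to orthogonal $A$. Then $\mathcal L(W)^{1/2}$ is a pseudometric between the rows of $W$ and those of $A^\top$.

A random skew-symmetric sign matrix has operator norm at most $C\sqrt d$ with probability at least $1/2$. Greedy Hamming packing among such matrices, followed by rescaling, gives at least $\max(2,e^{cd^2})$ skew matrices $M$ with $\|M\|_{\rm op}\le1$ and pairwise Frobenius distances at least $c\sqrt d$. Put $A_M=e^{hM}$, where $h=c_3\sqrt{d/n}$ and $c_3$ is small. Their columns are close to the respective axes, so their pairwise losses are at least $ch^2$.

The negative log-density $\phi$ of the logistic source has bounded second derivative, and $\mathbb E\phi'(S_j)S_k=1\{j=k\}$. With $O=A_{M'}^\top A_M$, the Kullback–Leibler divergence for one observation is therefore
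$$\sum_j\mathbb E[\phi((OS)_j)-\phi(S_j)]\le\mathrm{tr}(O-\mathrm{Id})+C\|O-\mathrm{Id}\|_F^2\le Ch^2d.$$
For $n$ observations it is at most $Cc_3^2d^2$. Fano's inequality, or the two-point bound when $d$ is bounded, completes the proof. ∎

### B.2 Proof of Theorem 3.4

For log-concave sources we need an exact expansion, also proved in Appendix C.

**Proposition B.3 (Quadratic Expansion).** *Fix $d$. In the single-row problem, let the $x_i$ be a sorted sample from a standardized log-concave density $f$ with Fisher information $I<\infty$. Put $\psi=-f'/f$ and $\Delta=n^{-1/2}\sum_i\psi(x_i)Z_i$. Then, uniformly over bounded $t$,*
$$n\big[H(Q_{t/\sqrt n})-H(Q_0)\big]\ge t^\top\Delta+\tfrac12I|t|^2-o_P(1).$$
*For each fixed $t$, equality holds up to $o_P(1)$.*

Assume $A=\mathrm{Id}$ and let $\hat T=\sqrt n\hat E=O_P(1)$. Uniformly over bounded $T$ with zero diagonal,
$$-n\log\det(\mathrm{Id}+T/\sqrt n)=\sum_{j<k}T_{jk}T_{kj}+o(1).\tag{9}$$

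Suppose that $I_j=\infty$, and let $\theta$ be row $j$ of $\hat E$. Replacing this row by zero cannot decrease $\Phi_n$, so (9) gives $H(Q_\theta)-H(Q_0)\le O_P(1/n)$. On the event $\theta\ne0$, Proposition B.2 shows that $\Theta_\theta$ and $r^2\|\tilde J_\theta'\|^2$ are $O_P(1/n)$. The first bound and Lemma A.1(1) give $\|\tilde J_\theta'\|\to\infty$ in probability. The second then shows that row $j$ of $\hat T$ is $o_P(1)$.

Let $\mathcal F=\{j:I_j<\infty\}$, and hold the other rows at their estimated values. By (9) and Proposition B.3, $n\Phi_n$ is bounded below, up to an additive constant and $o_P(1)$, by
$$\mathcal Q_n(T)=\sum_{j\in\mathcal F}\sum_{k\ne j}\big(T_{jk}\Delta_{jk}+\tfrac12I_jT_{jk}^2\big)+\sum_{j<k,\ j,k\in\mathcal F}T_{jk}T_{kj}.$$
Here $\Delta_{jk}$ is the normalized sample sum of $\psi_j(S_j)S_k$. The bound is uniform on bounded sets and is an equality at each fixed $T$.

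Lemma A.1(2) gives $I_jI_k>1$, so $\mathcal Q_n$ has a fixed positive definite Hessian. Comparing $\hat T$ with the points of an arbitrarily fine finite net of a large ball gives $\mathcal Q_n(\hat T)\le\min\mathcal Q_n+o_P(1)$. Hence the rows of $\hat T$ in $\mathcal F$ equal $\arg\min\mathcal Q_n+o_P(1)$.

Finally, $\mathbb E\psi_j(S_j)=0$, $\mathbb E\psi_j(S_j)S_j=1$ and $\mathbb E\psi_j(S_j)^2=I_j$. The covariance of $(\Delta_{jk})$ is thus the Hessian of $\mathcal Q_n$, and the central limit theorem gives the result. ∎

## C Proof of Propositions

### C.1 Proof of Proposition B.1

For every set $\mathcal A\subset(0,1)$ of measure $u$, we have $q_{Q_\theta}(u)\le\int_{\mathcal A}(x+\theta^\top Z)$. Taking $\mathcal A=(0,u)$ gives $R_\theta\ge0$. For $r>0$, put $y=\theta^\top Z/r$. Then
$$R_\theta(u)\ge\Big[q_{Q_0^*}(u)-\int_{\mathcal A}x\Big]+r\Big[\int_0^uy-\int_{\mathcal A}y\Big].\tag{10}$$

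Let $\xi(v)$ be $y(v)$ clipped to $[-M,M]$, and let $\xi$ also denote a variable with the same law. By the moment bound, we can fix $M\ge1$ so that $1-\eta/8\le\mathrm{Var}\,\xi\le1$ in every direction. Let $\zeta$ and $c_1$ be small constants, and put $b=\min\{rJ_0(u),c_1\bar u\}$.

*Step 1: local equidistribution.* For an interval $\mathcal I$ of indices, let $\mathrm{disc}(\mathcal I)$ be the supremum over halfspaces $\mathcal H$ of
$$\Big|\sum_{i\in\mathcal I}\big(1\{Z_i\in\mathcal H\}-\mathbb P(Z_i\in\mathcal H)\big)\Big|.$$
The Vapnik–Chervonenkis and bounded differences inequalities give $\mathbb P(\mathrm{disc}(\mathcal I)^2>C|\mathcal I|(d+z))\le e^{-z}$.

For $2^{-k}\ge\tau$, let $\beta_k=1+\max\mathrm{disc}(\mathcal I)^2/|\mathcal I|$, the maximum being over intervals contained in $\{\lceil nv\rceil:\bar v\le2^{1-k}\}$. There are at most $C(n2^{-k})^2$ such intervals. Hence $\|\beta_k\|_2\le C(d+\log(n2^{-k}))$.

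Set $\rho_1=C_0\beta_k/n$ on $\Omega_k\cap\{\bar u>\tau\}$, with $C_0$ large. If $b\le\rho_1(u)$, the claim reduces to $R_\theta\ge0$. So assume $\bar u>\tau$ and $nb>C_0\beta_k$.

Let $\nu$ be the image of Lebesgue measure on $[-2M,2M]$ under $\sigma\mapsto(\sigma,\xi(u+b\sigma))$. Let $\nu_0$ be the product of this Lebesgue measure and the law of $\xi$. On rectangles, $|\nu-\nu_0|\le\zeta':=C\sqrt{M/C_0}$.

Consider a set of the form
$$\{\sigma\in(\sigma_1,\sigma_2],\ \xi>z,\ \sigma+\xi\le t\}.\tag{11}$$
Cut it into vertical strips of width at most $h$, and enclose each piece between two rectangles. This bounds $|\nu-\nu_0|$ on the set by $h+(4M/h+1)\zeta'$. With $h=\zeta/2$ and $C_0$ large, the bound is at most $\zeta$.

*Step 2: the choice of $\mathcal A$.* Take $\mathcal A=\{v:v+b\xi(v)\le u+bt\}$, where $t\in[-M,M]$ is chosen by continuity so that $\mathcal A$ has measure $u$. Define
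$$a(\sigma)=b^{-1}\int_{v>u+b\sigma}\big(1_{\mathcal A}-1_{(0,u)}\big)\,dv.$$
This function vanishes for $|\sigma|\ge2M$. On $[-2M,2M]$, it is within $\zeta$ of $\mathbb E(t-\xi-\sigma)_+-(-\sigma)_+$. Taking $\sigma=-2M$ gives $|t-\mathbb E\xi|\le\zeta$.

*Step 3: the second bracket in (10).* If $y(v)>M$, then $v\in\mathcal A$ implies $v\le u$. If $y(v)<-M$, then $v\le u$ implies $v\in\mathcal A$. Replacing $y$ by $\xi$ can therefore only decrease the bracket. Adding a constant to $\xi$ does not change it.

Write $\xi+M=\int_{-M}^M1\{\xi>z\}\,dz$ and use the estimate on the sets (11). The bracket is at least
$$b\big(\mathbb E[(\xi-t)(\xi+M)]-4M\zeta\big)\ge b(\mathrm{Var}\,\xi-6M\zeta).$$

*Step 4: the first bracket in (10).* For a centered variable $Y$, let $k_Y(\sigma)=\mathbb E(Y-\sigma)_+-(-\sigma)_+$, which is nonnegative. Step 2 gives $a\le k_{\mathbb E\xi-\xi}+2\zeta$ on $[-2M,2M]$.

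Let $Y$ have the law of $\mathbb E\xi-\xi$ with probability $1-\zeta$, and otherwise be uniform on $\{-8M,8M\}$. On $[-2M,2M]$, the function $k$ of the first component is at most $M$, and that of the second is at least $3M$. Hence $a\le k_Y$ everywhere. Since $x(\cdot)$ is nondecreasing, integration by parts yields
$$\int_{\mathcal A}x-\int_0^ux=b\int a(\sigma)\,d_\sigma x(u+b\sigma)\le b\int k_Y(\sigma)\,d_\sigma x(u+b\sigma)=\mathbb E\,q_{Q_0}(u+bY)-q_{Q_0}(u).$$
Now use $q_{Q_0}\le q_{Q_0^*}$, Taylor's formula and (1):
$$\int_{\mathcal A}x\le\mathbb E\,q_{Q_0^*}(u+bY)\le q_{Q_0^*}(u)+\frac{b^2}{2J_0(u)}\cdot\frac{1+64M^2\zeta}{1-8Mc_1}.$$
Since $b^2/J_0(u)\le rb$, inequality (10) gives $R_\theta(u)\ge(1-\eta)rb/2$ once $\zeta$ and $c_1$ are small enough. ∎

### C.2 Proof of Proposition B.2

We apply (7) with a value $s\le r$ chosen below. Put $K=\min(J_\theta,\bar u/s)$ and $K_0=\min(J_0,\bar u/s)$. Define
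$$G=\min\{1,\ |K/J_0-1|+rJ_0/\bar u\},\qquad\Sigma=\|G\|^2.$$
We show that the positive terms of (7) dominate a multiple of $\Sigma$. We then bound each error by a small multiple of $\Sigma$ plus a variable of mean $O(\tau)$ that does not depend on $\theta$.

*Step 1: the positive terms.* Where $K<J_0/2$, we have $\iota(K/J_0)\ge1/16$. Elsewhere, $\min(1,rJ_0/\bar u)\le2r\tilde J_\theta/(c_1\bar u)$. Hardy's inequality therefore gives
$$\Sigma\le C_1\Big(\int\iota(K/J_0)+r^2\|\tilde J_\theta'\|^2\Big),$$
where $C_1\ge1$ depends only on $c_1$. Put $\epsilon=\eta/(10C_1)$. By Proposition B.1 and (2),
$$\int\iota(K/J_0)+\int R_\theta\,d\mu_K\ge(1-2\eta)\frac{r^2}2\|\tilde J_\theta'\|^2+5\epsilon\Sigma-r\int\rho_1\,d\mu_K.\tag{12}$$

Let $s$ be the integer power of $16$ with $16/\epsilon\le r/s<256/\epsilon$, and take $\delta_0=1/(512L)$. The following pointwise bounds hold:
$$\min\Big(1,\frac{rK}{\bar u}\Big)\le2G,\qquad\frac{r(K+K_0)}{\bar u}\le CG,\qquad\frac{r|K-K_0|}{\bar u}\le CG^2.\tag{13}$$
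If $G=1$, they follow from $K,K_0\le\bar u/s$. If $G<1$, they follow from $K\le2J_0$ and $K_0=J_0$.

*Step 2: the truncation.* Let $U=\{K<J_\theta\}$. Its intersection with $(0,1/2]$ is an interval $(0,u_1)$ with $u_1\le sL$. If it is nonempty, then $J_\theta(u_1)=u_1/s$, and (1) has two consequences.

First, $J_\theta\le2u_1/s$ on $(0,u_1)$, so $\int_0^{u_1}\log(J_\theta/K)\le2u_1$. Second, $K(u)\ge u/r$ for all $u\le ru_1/(2s)$, a number less than $1/2$. The right half is symmetric. The first bound in (13) now gives $r|U|/(2s)\le4\Sigma$. Therefore
$$\int\log(J_\theta/K)\le2|U|\le\epsilon\Sigma,\qquad\Theta_\theta\le\Sigma+|U|\le2\Sigma.\tag{14}$$

*Step 3: the change in the best response.* We use Lemma A.3 to replace $K$ by $K_0$ in the last term of (7). Put $\rho=\rho_1+\rho_2$, so as to treat the last term of (12) at the same time.

The measures $\mu_K$ and $\mu_{K_0}$ each have mass at most $2/s$. Use this on $\{\bar u\le\tau\}$. Elsewhere use (3), (13) and Cauchy–Schwarz. We get
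$$r\int\rho\,d(\mu_K+\mu_{K_0})\le\epsilon\Sigma+\Xi^{(1)},\qquad\Xi^{(1)}=C\sup_{\bar u\le\tau}\rho+C\sum_{k:\,2^{-k}\ge\tau}2^k\sup_{\Omega_k}\rho^2.\tag{15}$$
The supremum has mean $O(\tau)$, by summing the bounds of Lemma A.3 over shells. The sum has mean at most
$$C\sum_{k:\,2^{-k}\ge\tau}\Big(\frac{2^k(d+\log(n2^{-k}))^2}{n^2}+\tau(2^k\tau)^{2\alpha}\Big)\le C\tau.$$

Next, by (13) and $G\le1$, there is a constant $c>0$ such that
$$r\int\Gamma\frac{|K-K_0|}{\bar u}\le C\int\Gamma G^2\le\epsilon\Sigma+\Xi^{(2)},\qquad\Xi^{(2)}=C\int\Gamma\,1\{\Gamma>c\}.\tag{16}$$
Use the first moment of $\Gamma$ for $\bar u\le\tau$ and its $p$-th moment elsewhere. Since $p\lambda>1$,
$$\mathbb E\,\Xi^{(2)}\le C\int_0^\tau(\tau/u)^{1/2}\,du+C\int_\tau^1(\tau/u)^{p\lambda}\,du\le C\tau.$$

*Step 4: the remaining linear term.* For each $s$, the function $K_0$ is deterministic. Put
$$Y_s=s\Big|\int B\,d\mu_{K_0}\Big|,\qquad V(s)=\int\min(1,sJ_0/\bar u)^2.$$
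By (1) and (6), $\|Y_s\|_p\le C\sqrt{\tau V(s)}$. For the $s$ attached to $\theta$ we have $V(s)\le\Sigma$. Hence
$$r\Big|\int B\,d\mu_{K_0}\Big|\le\epsilon\Sigma+\Xi^{(3)},\qquad\Xi^{(3)}=\sum_{s\in16^{\mathbb Z},\ s\le\delta_0}\big(CY_s-\epsilon V(s)\big)_+.\tag{17}$$
Each summand has mean at most $C\tau\min\{(V(s)/\tau)^{1/2},(V(s)/\tau)^{1-p/2}\}$.

We claim that $V(s)\le V(16s)/2$ for $s\le\delta_0$. It suffices to treat the parts of the integrals over $(0,1/2]$. On $(0,1/32]$, substitute $u=v/16$ and use $J_0(v/16)\le2J_0(v)$. This contributes at most $1/4$ of the corresponding half of $V(16s)$. On $[1/32,1/2]$, we have $16sJ_0/u\le1$, so the contribution is at most $1/256$ of it. This proves the claim. The values $V(s)$ are thus geometrically separated, and $\mathbb E\,\Xi^{(3)}\le C\tau$.

Insert (12) and (14)–(17) into (7). A term $\epsilon\Sigma\ge\epsilon\Theta_\theta/2$ is left over. The proposition follows with $\Xi=\Xi^{(1)}+\Xi^{(2)}+\Xi^{(3)}$. ∎

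### C.3 Proof of Proposition B.3

Let $F$ be the distribution function of $f$, and let $J_*=f\circ F^{-1}$. Then $J_*\in H_0^1(0,1)$ and $J_*'=-\psi\circ F^{-1}$. By Hardy's inequality and Cauchy–Schwarz, $J_*/\bar u\in L^2$ and $J_*(u)=o(\sqrt{\bar u})$ as $\bar u\to0$.

For a positive concave $K$, let $K^\flat\in\mathcal K$ agree with $K$ on $[1/n,1-1/n]$ and be linear on the two end intervals.

*Step 1: an envelope for $J_0$.* We show that
$$J_0^\flat\le O_P(1)\,J_*.\tag{18}$$
For a large constant $\ell$, with probability arbitrarily close to one, $|F(x(v))-v|\le\bar v/100$ whenever $\bar v\ge\ell/n$ (Wellner, 1978).

Take a knot with $u_l\le1/2$, and put $m=\max(u_l,\ell/n)$. If $u_l=0$, read $J_0(u_l)$ as a limit. By (5), $q_{Q_0}\le q_{Q_0^*}$ and (1),
$$\int_{u_l}^{1.6m}(x(v)-t_l)\,dv\le\int_{u_l}^{1.6m}\big(F_{Q_0^*}^{-1}(v)-t_l\big)\,dv\le\frac{Cm^2}{J_0(u_l)}.$$
The first integrand is nonnegative by (5). The left side is therefore at least $0.2m\,[x(1.4m)-x(1.2m)]\ge cm^2/J_*(m)$. Thus $J_0(u_l)\le CJ_*(m)$.

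Together with the symmetric bound, this shows that at every $u=u_l$,
$$J_0(u)\le C\big[J_*(u)+(1-u)J_*(\ell/n)+uJ_*(1-\ell/n)\big].$$
The right side is concave and $J_0$ is affine between the $u_l$, so the inequality holds everywhere. By (1), the right side is at most $C\ell J_*(u)$ when $\bar u\ge1/n$. This proves (18).

*Step 2: an envelope for $J_\theta$.* Let $\theta=t/\sqrt n$ with $t$ bounded. We need only consider those $t$ for which the left side of the proposition is less than $t^\top\Delta+I|t|^2/2$. All estimates below are uniform over such $t$. Proposition B.2 applies with probability tending to one, as in Section B.1, and gives $\Theta_\theta=O_P(1/n)$.

So $\{J_\theta>2J_0\}$ has measure $O_P(1/n)$. For each $u\in[1/n,1/2]$, there is a point $v\in[u,u+O_P(1/n)]$ outside this set. By (1),
$$J_\theta(u)\le2J_\theta(v)\le4J_0(v)\le4(v/u)J_0(u).$$
The right half is symmetric, so (18) also holds for $J_\theta^\flat$. Moreover, $J_0$ and $J_\theta$ tend to $J_*$ in measure. By concavity they converge locally uniformly, in probability.

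*Step 3: the quadratic term.* Let $s\to0$ in (7), and use $\iota\ge0$ and $R_\theta\ge0$. For fixed $u_0>0$ and large $n$,
$$H(Q_\theta)-H(Q_0)\ge\int_{\bar u>u_0}R_\theta\,d\mu_{J_\theta}+\theta^\top\!\int B\,d\mu_{J_\theta^\flat}.\tag{19}$$
On $\{\bar u>u_0\}$ we have $\rho_1=O_P(n^{-1}\log n)$, and $\mu_{J_\theta}$ has bounded mass. Also $\mu_{J_\theta}\to\mu_{J_*}$ vaguely. By Proposition B.1, $n$ times the first term of (19) is at least
$$(1-\eta)\frac{|t|^2}2\int_{\bar u>u_0}J_*\,d\mu_{J_*}-o_P(1).$$
Here $\eta$ is arbitrary. As $u_0\to0$ the integral tends to $\|J_*'\|^2=I$, since the boundary terms satisfy $|J_*J_*'|\le J_*^2/\bar u\to0$.

*Step 4: the linear term.* Apply Lemma A.3 to $J_\theta^\flat$ and $J_0^\flat$. The numbers $a_k=\|1_{\Omega_k}J_*/\bar u\|$ tend to zero. By (3) and the two envelopes, the term containing $\rho_2$ is
$$O_P\Big(n^{-1/2}\sum_{2^k\le n}a_k(2^k/n)^\alpha\Big)=o_P(n^{-1/2}).$$
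In the term containing $\Gamma$, the region $\bar u<1/n$ contributes $O_P(J_*(1/n)+J_*(1-1/n))=o_P(n^{-1/2})$. By the envelopes and Cauchy–Schwarz, the rest is at most
$$O_P(1)\,\Theta_\theta^{1/2}\,\|1_{\{\bar u\ge1/n\}}\Gamma J_*/\bar u\|.$$
The squared norm has mean at most $C\int_{\bar u\ge1/n}(n\bar u)^{-2\lambda}(J_*/\bar u)^2$, which tends to zero by dominated convergence. Therefore
$$\sqrt n\int B\,d\mu_{J_\theta^\flat}=-\sqrt n\int(J_0^\flat)'Z+o_P(1).$$

Both $-(J_0^\flat)'$ and $\psi(x(\cdot))$ tend to $\psi\circ F^{-1}$ in $L^2$, in probability. For the first, use convergence of derivatives of concave functions and the envelope from (1) and (18). The second is the empirical quantile function of a square-integrable sample. Since $\Delta=\sqrt n\int\psi(x(v))Z(v)\,dv$, applying (6) conditionally on the $x_i$ shows that the last display equals $\Delta+o_P(1)$. This proves the uniform lower bound.

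*Step 5: equality.* Fix $t$ and return to the unsorted observations, whose law we call $\mathbb P_n$. Let $\mathbb P_n'$ be the law under which the pairs $(x_i+\theta^\top Z_i,Z_i)$ have law $\mathbb P_n$.

Finite Fisher information and $\mathbb E|Z_1|^2<\infty$ make this regression model differentiable in quadratic mean. Hence the two sequences are mutually contiguous (van der Vaart, 1998, Theorem 7.2 and Example 6.5), and
$$\Lambda_n:=\sum_i\log\frac{f(x_i)}{f(x_i+\theta^\top Z_i)}=t^\top\Delta+\tfrac12I|t|^2+o_P(1).$$
The lower bound thus reads $n[H(Q_\theta)-H(Q_0)]\ge\Lambda_n-o_P(1)$. Applying the same statement under $\mathbb P_n'$, with $-t$ in place of $t$, gives $n[H(Q_0)-H(Q_\theta)]\ge-\Lambda_n-o_P(1)$. By contiguity, both hold under $\mathbb P_n$. ∎

## D Proof of Lemmas

### D.1 Proof of Lemma 4.1

By (5), on $(t_l,t_{l+1})$ both $F_Q$ and $F_{Q^*}$ take values in $[u_l,u_{l+1}]\cap(0,1)$, where $J_Q$ is affine. By (P2), they have the same integral over $(t_l,t_{l+1})$. Summing over $l$,
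$$D_{J_Q}(Q)=D_{J_Q}(Q^*)=\int f_Q=1.$$
So the objective equals $H(Q)$ at $J_Q$. For general $K$, apply (4) to $\min(K,\bar u/s)$ and let $s\to0$. This gives $D_K(Q)\ge\int K/J_Q$. The objective at $K$ is therefore at least $H(Q)+\int\iota(K/J_Q)\ge H(Q)$. ∎

### D.2 Proof of Lemma 4.2

Let $Y_1^*,Y_2^*$ be independent with the projected laws. Let $\phi$ be the negative log-density of the projection of $Y_1+Y_2$. Applying (P1) to one variable at a time,
$$H(Y_1+Y_2)=\mathbb E\phi(Y_1+Y_2)\ge\mathbb E\phi(Y_1^*+Y_2^*).$$
The right side is at least the differential entropy of $Y_1^*+Y_2^*$. The classical entropy power is superadditive over independent summands, with equality only for Gaussians (Stam, 1959; Carlen and Soffer, 1991). This gives the inequality. In the case of equality, $Y_1^*$ and $Y_2^*$ are Gaussian, and by (P2) so are $Y_1$ and $Y_2$. ∎

### D.3 Proof of Lemma A.1

*Part 1.* By (P3), the projected quantile functions converge and the densities converge locally uniformly. This gives the first claim. Next, $I(Q)=\|J_Q'\|^2$ if $J_Q\in H_0^1(0,1)$, and $I(Q)=\infty$ otherwise. The second claim follows from weak compactness and lower semicontinuity of the norm in $H_0^1$. In particular, $I$ is lower semicontinuous on $\mathcal P$.

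*Part 2.* Testing with the standard Gaussian density gives $N\le1$ on $\mathcal P$. By uniqueness in (P1), equality requires a Gaussian projection. Stam's inequality states that $NI\ge1$, and equality again requires a Gaussian projection (Carlen, 1991). By (P2), both inequalities are strict on $\mathcal P_\gamma$. Compactness gives $g$.

*Part 3.* Nonnegativity follows from Lemma 4.2. A unit vector $w$ that is not $\delta$-near any axis has $\max_kw_k^2\le1/(1+\delta^2)$. By Part 2 and Assumption 3.2, it satisfies $\sum_kw_k^2N(P_k)\le1-c$.

Suppose that $\Psi(w)\to0$ along a sequence of such vectors, with the dimension and the laws allowed to vary. It suffices to show that $w^\top S$ tends in law to $\mathcal N(0,1)$ along a subsequence. Indeed, then $N(w^\top S)\to1$, contradicting $\Psi(w)\to0$.

If $\max_k|w_k|\to0$, this is Lyapunov's central limit theorem. Otherwise, relabel and pass to a subsequence so that $w_1S_1$ and $\sum_{k>1}w_kS_k$ converge in $\mathsf d_1$ to independent nonconstant variables $Y_1,Y_2$. By Lemma 4.2,
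$$N(w^\top S)\ge N(w_1S_1)+N\Big(\sum_{k>1}w_kS_k\Big)\ge\sum_kw_k^2N(P_k).$$
Since $\Psi(w)\to0$, (P3) gives $N(Y_1+Y_2)=N(Y_1)+N(Y_2)$. Both variables are therefore Gaussian, and their sum has mean zero and variance one. ∎

### D.4 Proof of Lemma A.2

Let $\mathbb E_n$ denote the sample average, and split the integral defining $\mathsf d_1$ at $\pm M$. By the Vapnik–Chervonenkis inequality for halfspaces, the inner part has expected supremum at most $CM\sqrt\tau$.

The outer part is at most $(\mathbb E_n+\mathbb E)(|w^\top S|-M)_+$. By symmetrization and contraction, its expected supremum is at most $2/M+C\sqrt\tau$. Taking $M=\tau^{-1/4}$ gives $\mathbb E\mathcal W\le C\tau^{1/4}$.

Replacing one observation $S$ by an independent copy $S'$ changes $\mathcal W$ by at most $|S-S'|/n$. The Efron–Stein inequality gives $\mathrm{Var}\,\mathcal W\le\tau$. Chebyshev's inequality proves the lemma for small $\tau$, and enlarging $C(\epsilon_0)$ covers the other values. ∎

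### D.5 Proof of Lemma A.3

Choose $\beta>0$ so that $\lambda=(1-3\beta)/2>1/p$, and put $\alpha=\beta(1/2-1/p)$. Define
$$\omega(u)=\tfrac12u(1-u)\big(1+u(1-u)/\tau\big)^{-\beta}.$$
Then $\omega\asymp\bar u\min(1,\tau/\bar u)^\beta$. Also $\omega\le\bar u/2$, $|\omega'|\le C$ and $|\omega''|\le C/\omega$.

Let $\chi$ be a smooth probability density supported in $[-1,1]$. Put
$$\tilde B(u)=\int B(u+\omega(u)z)\chi(z)\,dz,\qquad\rho_2=|B-\tilde B|,\qquad\Gamma=\bar u|\tilde B''|.$$
The function $\tilde B$ is Lipschitz, smooth on $(0,1)$ and zero at both ends, and $\Gamma$ is bounded for each sample. Hence $\int\tilde B\,d\mu_K=-\int\tilde B''K$ for $K\in\mathcal K$, which gives the first inequality.

By (6), $\|B(u)-B(v)\|_p\le C\sqrt{\tau|u-v|}$. Since $p>2$, Kolmogorov's chaining bound shows that the oscillation of $B$ on an interval of length $h$ has $\|\cdot\|_p$-norm at most $C\sqrt{\tau h}$.

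Let $\omega_k=\sup_{\Omega_k}\omega$. The windows around the points of $\Omega_k$ are each contained in one of $C2^{-k}/\omega_k$ intervals of length at most $3\omega_k$. Therefore
$$\Big\|\sup_{\Omega_k}\rho_2\Big\|_p\le C(2^{-k}/\omega_k)^{1/p}\sqrt{\tau\omega_k},$$
which is the stated bound on $\rho_2$.

Finally, consider the kernel $\omega(u)^{-1}\chi((v-u)/\omega(u))$. Its second derivative in $u$ is supported on $|v-u|\le\omega(u)$, is bounded by $C\omega(u)^{-3}$, and integrates to zero in $v$. Integrating it against $B(v)-B(u)$ gives $\|\tilde B''(u)\|_p\le C\sqrt\tau\,\omega(u)^{-3/2}$, which is the stated bound on $\Gamma$. ∎
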